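\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\usat}{u_{\mathrm{sat}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\jb}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Almost global station-keeping with arbitrarily low thrust in bounded Newtonian point-mass ephemeris models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies how much thrust is needed to stabilize a libration point orbit from the whole phase space of an ephemeris model. The spacecraft moves in three dimensions among point masses that remain bounded and separated, and the target is any bounded ballistic trajectory that keeps away from them. An explicit saturated feedback law is built from backstepping, a far-field return term, and a random dither. The thrust limit need only exceed the mean drift of the ephemeris, which is zero when the bodies obey Newton's equations. The target is then locally uniformly exponentially stable and attracts every collision-free initial state with probability one. Almost every realization of the dither gives a deterministic, almost globally stabilizing law. The threshold is sharp for almost periodic ephemerides. The proof also establishes controllability at all energies, with a transfer time that is polynomial in the inverse thrust for Newtonian ephemerides. No explicit bound is given on the time that the feedback takes to reach the vicinity of the target.
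\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Electric propulsion suits long missions on libration point orbits, but the acceleration it delivers is orders of magnitude below that of gravity. As these orbits are usually unstable, a spacecraft that strays far enough can no longer oppose the forces pulling it away. A basic question is whether the orbit is then lost, and, if it is not, whether a simple feedback law can recover it.

Most station-keeping methods are local and do not address this question; see \cite{shirobokov} for a survey and \cite{qi,elobaid} for continuous-thrust designs. Recently, Nunes, Br\'as and Batista \cite{nunes} gave a backstepping law that is almost globally exponentially stabilizing in a point-mass high-fidelity ephemeris model (HFEM). That law cancels the difference in gravity between the spacecraft and the target, and is therefore unbounded. Its saturated version keeps the cancellation, so the guarantee is restricted to a ball of initial deviations that shrinks to a point with the saturation threshold. The authors identify this as a limitation.

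Global results for small thrust have mostly relied on recurrence of the uncontrolled motion \cite{lobry,bonnard}. They cover transfers between Keplerian ellipses \cite{chen}, for which Lyapunov feedback is also available \cite{chang}. The closest result to ours is that of Caillau and Daoud \cite{caillau}, who proved controllability of the planar circular restricted three-body problem (CR3BP) at energies where the Jacobi integral confines the motion near the primaries. Orbits about $L_2$ lie above those energies. In the HFEM there is, in general, no first integral, and the motion of the bodies need not recur. For time-dependent incompressible flows, Burago, Ivanov and Novikov \cite{burago} replaced recurrence by the volume growth of reachable sets. Their theorem requires a bounded drift and a control acting in every direction of the state space, and neither holds for a spacecraft.

This work removes the restriction on the initial deviation. We assume that the bodies are point masses that stay bounded and separated for all time, with bounded velocities and accelerations, and that the target is bounded and stays away from them. A single number $\Delta\geq0$, the mean drift of the ephemeris, then governs the problem. It vanishes when the bodies obey Newton's equations. For every saturation threshold above $\Delta$, we prove that: \textit{(i)} any two collision-free states can be joined, given enough time; and \textit{(ii)} an explicit saturated law, equal to the unsaturated law of \cite{nunes} near the target and requiring no optimization, recovers the target from every collision-free state with probability one. For almost periodic ephemerides, both statements fail below $\Delta$. To our knowledge, \textit{(i)} is new even for the spatial CR3BP.

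The main new estimate is that the states which can be kept in a bounded region for one unit of time have finite phase volume, although the energy is not conserved. The geometry behind it, that a fast particle is deflected only by very close encounters, is familiar from the problem of fixed centers \cite{knauf}. We combine it with volume growth, in the spirit of \cite{burago,rantzer}. Waiting for the motion to enter the domain of a local controller is the idea of \cite{ogy}, and the passage from controllability to almost sure recurrence under random forcing is standard; see \cite{shirikyan}.

The results concern what feedback can achieve in this model, and are not a mission design. The state is assumed to be known exactly, close approaches to the point masses are allowed, and recovery may take very long.

Section~\ref{sec:dyn} presents the model and proves controllability. Section~\ref{sec:con} constructs the law, proves the main result, Theorem~\ref{thm:main}, and shows in what sense it is sharp. Section~\ref{sec:conc} concludes, and the appendices contain the technical estimates.

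\section{Dynamics}
\label{sec:dyn}

Throughout, $|\cdot|$ is the Euclidean norm, $\vol$ is outer Lebesgue measure on $\R^6$, and
\[
\jb{y}:=\sqrt{1+|y|^2},\qquad \sigma(y):=y/\jb{y}.
\]

\subsection{HFEM}
\label{subsec:hfem}

Let $P$ bodies have gravitational parameters $\mu_j>0$ and positions $r_j(t)\in\R^3$ in a frame centered at the first, so that $r_1\equiv0$. The model used in \cite{nunes} is
\begin{equation}
\label{eq:hfem}
\ddot r=\sum_{j=1}^P\mu_j\frac{r_j(t)-r}{|r_j(t)-r|^3}-a(t)+u,\qquad
a(t):=\sum_{j=2}^P\mu_j\frac{r_j(t)}{|r_j(t)|^3}.
\end{equation}
A control is \textit{admissible} if it is measurable and $|u|\leq\usat$. Solutions are never continued through a collision. We make two assumptions.
\begin{itemize}
\item[(H1)] The maps $r_j:\R\to\R^3$ are $C^2$, with $r_j,\dot r_j,\ddot r_j$ bounded, and $\inf_t|r_i-r_j|>0$ for $i\neq j$.
\item[(H2)] The target $r^*:[0,\infty)\to\R^3$ is a bounded solution of Eq.~\eqref{eq:hfem} with $u=0$, and $\inf_t|r^*-r_j|>0$ for all $j$.
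\end{itemize}
Note that $\dot r^*$ is bounded, because $r^*$ and $\ddot r^*$ are.

By analogy with \cite{burago}, define the \textit{mean drift}
\[
\Delta:=\inf_{L>0}\,\sup_{t\in\R}|a_L(t)|,\qquad\text{where}\quad f_L(t):=\frac1L\int_{-L/2}^{L/2}f(t+s)\,ds.
\]
Suppose that $\usat>\Delta$. Choose $L$ and $\eps\in(0,1]$ such that $\bar a:=a_L$ satisfies $|\bar a|\leq\usat-\eps$. Let $\ddot A=a$ and $c:=A-A_L$. Then $\ddot c=a-\bar a$, and Taylor's formula shows that $c$ and $\dot c$ are bounded. In the variables $q=r+c$, $q_j=r_j+c$, and $q^*=r^*+c$, the dynamics become
\begin{equation}
\label{eq:dyn}
\dot q=p,\qquad \dot p=F(t,q)+w,\qquad
F(t,q):=\sum_{j=1}^P\mu_j\frac{q_j(t)-q}{|q_j(t)-q|^3},
\end{equation}
where $w=u-\bar a$. Every control with $|w|\leq\eps$ is admissible, and every admissible control has $|w|\leq2\usat$.

We call the ephemeris \textit{Newtonian} if the $r_j$ are the relative positions in a solution of the $P$-body problem. Then $c:=-\sum_j\mu_jr_j/\sum_j\mu_j$ satisfies $\ddot c=a$, so $\Delta=0$. In this case we use this $c$ instead, with $\bar a=0$ and $\eps=\min\{1,\usat\}$, and Eq.~\eqref{eq:dyn} is the barycentric equation of motion.

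In either case there are constants $M\geq1$ and $d\in(0,1]$ such that
\begin{equation}
\label{eq:bounds}
\begin{gathered}
|q_j|,\ |\dot q_j|,\ |q^*|,\ |\dot q^*|\leq M,\qquad \dot q_j\text{ and }\bar a\text{ are $M$-Lipschitz},\\
|q_i-q_j|\geq4d\quad(i\neq j),\qquad |q^*-q_j|\geq4d .
\end{gathered}
\end{equation}
The rest of this section uses only the bounds on the $q_j$. The set $\D(t)$ of collision-free states $x=(q,p)$ is the union of the compact sets
\[
\D_n(t):=\{(q,p):\ |q|\leq n,\ |p|\leq n,\ |q-q_j(t)|\geq n^{-2}\text{ for all }j\},\qquad n\geq1.
\]
A \textit{feedback} is a map $w(t,x)$ that is continuous together with its derivative in $x$. Its flow maps are diffeomorphisms between open sets, so they preserve null sets in both directions. By Liouville's formula, their Jacobian is $\exp\int\operatorname{div}_pw\,dt$.

\subsection{Collisions and Trapped States}
\label{subsec:trapped}

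Fix a bound $|w|\leq W$. Here and in the first two appendices, $C$ denotes constants that depend only on the $\mu_j$, $M$, $d$, and $W$.

The usual energy changes abruptly during a close encounter with a moving body. We therefore measure the velocity relative to the nearby body. Fix a smooth $\phi:\R^3\to[0,1]$ equal to $1$ for $|y|\leq d$ and to $0$ for $|y|\geq2d$, and set
\[
v_0:=\sum_j\phi(q-q_j)\,\dot q_j,\qquad U:=\sum_j\frac{\mu_j}{|q-q_j|},\qquad E:=\tfrac12|p-v_0|^2-U .
\]

\begin{proposition}
\label{prop:coll}
Consider Eq.~\eqref{eq:dyn} with $|w|\leq W$.
\begin{itemize}
\item[(i)] Every solution satisfies $\jb{E(t)}\leq Ce^{C(t-s)}\jb{E(s)}$ for $s\leq t$. If it ceases to exist at a finite time $t_*$, then $q(t)\to q_j(t_*)$ for some $j$.
\item[(ii)] Let $w$ be a feedback with $\operatorname{div}_pw\geq0$ within distance $d$ of the bodies. Then, for each $t_0$, the solution from almost every state exists on $[t_0,\infty)$.
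\end{itemize}
\end{proposition}

The proof is in \ref{ap:coll}. For $\varrho\geq M$, let the \textit{trapped set} $\T_\varrho(t)$ consist of the states at time $t$ from which some control with $|w|\leq W$ keeps $|q|\leq\varrho$ during $[t,t+1]$. It contains arbitrarily fast states, such as tight orbits about one body. The next statement, proved in \ref{ap:trapped}, shows that its volume is nevertheless finite.

\begin{proposition}
\label{prop:trapped}
There are constants $C_0$ and $C$ such that, for all $t$, $\varrho\geq M$, and $\nu\geq C_0\varrho^{12}$,
\begin{equation}
\label{eq:tail}
\vol\big(\T_\varrho(t)\cap\{|p|\geq\nu\}\big)\leq C\nu^{-1/3}.
\end{equation}
Consequently, $\vol\T_\varrho(t)\leq C\varrho^{39}$, and $\sup_t\vol(\T_\varrho(t)\setminus\D_n(t))\to0$ as $n\to\infty$.
\end{proposition}

\subsection{Global Controllability}
\label{subsec:ctrl}

Thrust along the velocity expands phase volume, which cannot go on indefinitely inside the trapped set. The spacecraft can thus always reach the far field, where even a small thrust dominates gravity. Reversing time gives the way back.

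\begin{theorem}
\label{thm:ctrl}
For each $n$ there is a constant $\kappa_n$, depending only on $n$, the $\mu_j$, $M$, and $d$, with the following property. Let $\eps\in(0,1]$, $t_1-t_0\geq\kappa_n\eps^{-80}$, $x_0\in\D_n(t_0)$, and $x_1\in\D_n(t_1)$. Then some control with $|w|\leq\eps$ steers Eq.~\eqref{eq:dyn} from $x_0$ at time $t_0$ to $x_1$ at time $t_1$, without collision and with $|q|\leq\kappa_n\eps^{-160}$ throughout.
\end{theorem}

\begin{proof}
We take $W=1$ and allow constants to depend on $n$, but not on $\eps$. Choose $\varrho=C/\eps$ so that $\varrho>\max\{M,n+2\}$ and $|F|\leq\eps/2$ for $|q|\geq\varrho$.

\textit{Step 1: reaching a ball.} For a time $\delta\in(0,1]$ independent of $\eps$, $t_0$, and $x_0$, the solution $\hat q$ from $x_0$ with $w=0$ stays at distance at least $n^{-2}/2$ from the bodies, with position and velocity bounded by $n+1$. Let $\zeta$ be a cubic polynomial with $\zeta(t_0)=\dot\zeta(t_0)=0$ and prescribed values of $(\zeta,\dot\zeta)$ at $t_0+\delta$. The path $\hat q+\zeta$ is produced by
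\[
w=\ddot\zeta-F(t,\hat q+\zeta)+F(t,\hat q),
\]
and $|w|\leq\eps$ if the prescribed values have norm at most $\eps/C$. Hence a ball $\mathcal B$ of states, of volume $m=\eps^6/C$, is reachable at time $t_0+\delta$. On it, $|q|,|p|\leq n+2$. We shift time so that $t_0+\delta=0$.

\textit{Step 2: escape.} From $\mathcal B$, apply $w=\eps\sigma(p)$, for which $\operatorname{div}_pw\geq2\eps/\jb{p}$. By Eq.~\eqref{eq:tail}, there is $\nu_1=C\eps^{-18}$ such that $\vol(\T_\varrho(t)\cap\{|p|\geq\nu_1\})\leq m/4$ for all $t$. Let $\mathcal A\subset\mathcal B$ be the set of states whose solutions exist and satisfy $|q|\leq\varrho$ on $[0,T+1]$. For $0\leq t\leq T$, its image $\mathcal A_t$ lies in $\T_\varrho(t)$.

Suppose that $\vol\mathcal A\geq m/2$. Then $\vol\mathcal A_t\geq m/2$, so at least half of $\mathcal A_t$ has $|p|<\nu_1$, and
\[
\frac{d}{dt}\vol\mathcal A_t=\int_{\mathcal A_t}\operatorname{div}_pw\,dx\geq\frac{\eps}{\jb{\nu_1}}\vol\mathcal A_t .
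\]
It follows that $\frac m2e^{\eps T/\jb{\nu_1}}\leq C\varrho^{39}$, which is false for $T=C\eps^{-20}$ with $C$ large. For this $T$ we thus have $\vol\mathcal A<m/2$. By Proposition~\ref{prop:coll}(ii), more than half of $\mathcal B$ reaches $|q|>\varrho$ by time $T+1$, without collision.

\textit{Step 3: exit speed.} Let $k\in[0,T]$ be an integer. As the flow does not decrease volume, the states of $\mathcal B$ that are sent at time $k$ into $\T_\varrho(k)\cap\{|p|\geq\nu_2\}$ have volume at most $C\nu_2^{-1/3}$. For $\nu_2=C\eps^{-78}$ with $C$ large, these sets have total volume at most $m/4$. Pick an escaping solution that starts in none of them, and let $t_e$ be the infimum of the times at which $|q|>\varrho$.

Let $k$ be the largest integer in $[0,t_e-1]$, or $k=0$ if $t_e<1$. Then $t_e-k<2$ and $|p(k)|\leq\nu_2$, so $E(k)\leq E_0:=(\nu_2+M)^2$. Either $E(t_e)\leq E_0$, or $E=E_0$ at some time in $[k,t_e]$. By Proposition~\ref{prop:coll}(i), $E(t_e)\leq CE_0$ in both cases. At time $t_e$ we therefore have
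\[
|q|=\varrho,\qquad q\cdot p\geq0,\qquad |p|\leq C\eps^{-78}.
\]

\textit{Step 4: parking.} Any path in $\{|q|\geq\varrho\}$ with $|\ddot q|\leq\eps/2$ can be flown with $|w|\leq\eps$. Brake along the ray in the direction of $p$, which lies in this region, and return along it to rest at the exit point. Then move along the sphere $|q|=\varrho$ to rest at $(\varrho,0,0)$. This takes time at most $C\eps^{-79}$ and keeps $|q|\leq C\eps^{-157}$. The spacecraft can hover at this point for as long as needed.

\textit{Step 5: arrival.} The change $(t,q,p)\mapsto(-t,q,-p)$ preserves the form of Eq.~\eqref{eq:dyn} and the bounds on the $q_j$. Steps 1--4, applied to the reversed system, give a path that leaves the same point from rest, no earlier than $t_1-C\eps^{-79}$, and reaches $x_1$ at time $t_1$. Hovering joins the two paths.
\end{proof}

\begin{corollary}
\label{cor:newton}
For a Newtonian ephemeris satisfying (H1), Theorem~\ref{thm:ctrl} provides admissible transfers for every $\usat>0$, with $\eps=\min\{1,\usat\}$ and $\kappa_n$ independent of $\usat$. In particular, the spatial circular and elliptic restricted three-body problems are controllable at all energies, for every mass ratio and every positive thrust limit.
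\end{corollary}

\begin{proof}
In the barycentric frame $w=u$, and $M$ and $d$ do not depend on $\usat$. Circular and elliptic two-body motions satisfy (H1).
\end{proof}

\section{Controller Formulation}
\label{sec:con}

The transfers above depend on the future ephemeris and were obtained by a volume argument. We now construct a law that never has to compute them. From here on, $\usat>\Delta$ and $\eps$ are fixed as in Section~\ref{subsec:hfem}, and $W=2\usat$.

\subsection{Base Control Laws}
\label{subsec:base}

The controller blends three commands. The first is the backstepping law of \cite{nunes}. With $z_1=q-q^*$, $z_2=p-\dot q^*$, $z=(z_1,z_2)$, and arbitrary symmetric gains $K_1,K_2\succ0$, it reads
\[
u_b:=-(I_3+K_2K_1)z_1-(K_1+K_2)z_2-F(t,q)+F(t,q^*).
\]
Under $u=u_b$, the function $V:=\frac12|z_1|^2+\frac12|z_2+K_1z_1|^2$ satisfies
\begin{equation}
\label{eq:Vdot}
\dot V=-z_1^TK_1z_1-(z_2+K_1z_1)^TK_2(z_2+K_1z_1)\leq-2\theta V,
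\end{equation}
where $\theta$ is the smallest eigenvalue among those of $K_1$ and $K_2$. By Eq.~\eqref{eq:bounds}, $u_b=O(|z|)$ for $|z_1|\leq d$, uniformly in time. We may thus fix $\lambda>0$ such that
\[
V\leq2\lambda\quad\Longrightarrow\quad |z_1|\leq d\ \text{ and }\ |u_b|\leq\usat .
\]
A solution is said to be \textit{captured} if it reaches $\{V\leq\lambda\}$.

The second command acts in the far field. Fix $R_0\geq\max\{M+2,64/\eps\}$ such that $\sum_j\mu_j/(R_0-M)^2\leq\eps/32$. Then $|F|\leq\eps/32$ for $|q|\geq R_0$. The return law
\[
u_f:=\bar a(t)-\frac\eps2\sigma(p)-\frac{\eps}{16}\frac{q}{|q|}
\]
is admissible. It brings the spacecraft back at a bounded speed, however fast it left.

\begin{proposition}
\label{prop:far}
Under $u=u_f$:
(i) no solution remains in $\{|q|\geq R_0\}$ forever; and
(ii) if $R'\geq R_0$ and a solution starts with $|q|>R'$ and $q\cdot p>0$, then $|p|^2\leq R'$ at its first arrival at $|q|=R'$.
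\end{proposition}

\begin{proof}
Write $\varrho=|q|$. While $\varrho\geq R_0$,
\begin{gather}
\frac{d|p|}{dt}\leq-\frac{\eps}{2\sqrt2}+\frac{3\eps}{32}\leq-\frac\eps4\qquad\text{if }|p|\geq1,\label{eq:speed}\\
\ddot\varrho=\frac{|p|^2-\dot\varrho^2}{\varrho}-\frac{\eps\dot\varrho}{2\jb{p}}-f,\qquad\text{with}\quad\frac{\eps}{32}\leq f\leq\frac{3\eps}{32}.\label{eq:radial}
\end{gather}
Suppose that $\varrho\geq R_0$ forever. By Eq.~\eqref{eq:speed}, eventually $|p|\leq1$. From then on, Eq.~\eqref{eq:radial} gives $\ddot\varrho\leq-\eps/128$ whenever $\dot\varrho\geq-1/64$. Hence $\dot\varrho\leq-1/64$ for all large times, a contradiction.

For (ii), $\varrho$ attains its maximum $\varrho_m$ at an interior time of the arc. There $\dot\varrho=0$ and $\ddot\varrho\leq0$, so $|p|^2\leq3\eps\varrho_m/32$. If the arrival speed exceeds $1$, then Eq.~\eqref{eq:speed} shows that $|p|>1$ on the whole arc, and that $\frac{d}{dt}|p|^2\leq-\frac\eps2|p|\leq\frac\eps2\dot\varrho$. Integrating from the maximum, we find on arrival
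\[
|p|^2\leq\tfrac{3\eps}{32}\varrho_m-\tfrac\eps2(\varrho_m-R')\leq R'.\qedhere
\]
\end{proof}

The third command is a dither. Let $\psi(s)=\exp(-1/(s-s^2))$ for $0<s<1$, and $\psi(s)=0$ otherwise. Given $h>0$ and independent standard Gaussian vectors $g_{k,i}\in\R^3$, set
\begin{equation}
\label{eq:dither}
\xi(t):=\usat\,\sigma(G(t)),\qquad G(t):=\sum_{k\geq0}2^{-k^2}\sum_{i\geq0}g_{k,i}\,\psi(2^kt/h-i).
\end{equation}
Then $|\xi|<\usat$, and the restrictions of $\xi$ to the intervals $[lh,(l+1)h]$, $l=0,1,\dots$, are independent and identically distributed. In \ref{ap:dither} we check that $\xi$ is almost surely smooth and has \textit{full support}: on a bounded interval, it lies within any given $L^1$ distance of any given admissible control with positive probability.

\subsection{Global Control Law with Actuation Saturation}
\label{subsec:law}

Let $\chi$ be smooth, with $\chi=1$ on $(-\infty,1]$, $0<\chi<1$ on $(1,2)$, and $\chi=0$ on $[2,\infty)$. The proposed law is
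\begin{equation}
\label{eq:law}
\begin{gathered}
u=\alpha\,u_b+\beta\,u_f+(1-\alpha-\beta)\,\xi(t),\\
\alpha:=\chi(V/\lambda),\qquad\beta:=1-\chi(|q|/R).
\end{gathered}
\end{equation}
It remains to select $R$ and $h$. Fix an integer $n_0\geq\max\{R_0,1/d\}$ and take
\begin{equation}
\label{eq:R}
R\geq\max\{\kappa_{n_0}\eps^{-160},\ 2R_0+4\usat\}.
\end{equation}
The set
\[
\mathcal Q(t):=\{V\leq2\lambda\}\cup\{R\leq|q|\leq2R,\ |p|\leq3R\}
\]
lies in $\D_{n_1}(t)$ for some $n_1$ independent of $t$. Take $h>0$ so small that every admissible solution starting in $\D_{n_1}$ stays in $\D_{2n_1}$ for a time $h$. These choices depend only on the $\mu_j$, $M$, $d$, $\eps$, $\usat$, and the gains.

Since $\alpha\beta=0$, Eq.~\eqref{eq:law} is a convex combination of admissible commands, so $|u|\leq\usat$ everywhere. The law is smooth in the state, and it evaluates the gravitational field only near the target.

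\begin{theorem}
\label{thm:main}
Assume (H1) and (H2), and let $\usat>\Delta$; for a Newtonian ephemeris, any $\usat>0$ is allowed. For any gains $K_1,K_2\succ0$, and with $\lambda$, $R$, and $h$ as above, the law in Eq.~\eqref{eq:law} satisfies $|u|\leq\usat$ and has the following properties.
\begin{itemize}
\item[(i)] The set $\{V\leq\lambda\}$ is forward invariant, and $\dot V\leq-2\theta V$ on it. Thus, the target is locally uniformly exponentially stable, and every captured solution converges to it exponentially, with $\int|u|\,dt<\infty$.
\item[(ii)] For every $t_0\geq0$ and every $x_0\in\D(t_0)$, with probability one the solution never collides and is captured in finite time.
\item[(iii)] Almost every realization of $\xi$ gives a deterministic law under which, for every $t_0\geq0$, almost every initial state is captured.
\item[(iv)] For each $n$, the probability of capture by time $t_0+T$ tends to one as $T\to\infty$, uniformly in $t_0\geq0$ and $x_0\in\D_n(t_0)$.
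\end{itemize}
\end{theorem}

\begin{proof}
Statement (i) follows from Eq.~\eqref{eq:Vdot}, since $u=u_b$ on $\{V\leq\lambda\}$. It also shows that capture is equivalent to reaching the open set $\{V<\lambda\}$.

To obtain uniformity in time, we treat all ephemerides with the same constants at once. A \textit{scenario} is a tuple $(q_1,\dots,q_P,\bar a,q^*)$ that satisfies Eq.~\eqref{eq:bounds}, $|\bar a|\leq\usat-\eps$, and $\ddot q^*=F(t,q^*)-\bar a$. By the Arzel\`a--Ascoli theorem, the scenarios form a compact space under locally uniform convergence of $q_j,\dot q_j,\bar a,q^*,\dot q^*$. This space is invariant under forward time shifts. The preceding results and parameter choices apply to every scenario, and so does the argument below.

Call a solution \textit{recurrent} if it exists for all later times and, for some $n$, satisfies $x(kh)\in\D_n(kh)$ for infinitely many integers $k$. Solutions depend continuously on the initial state and on the dither, so capture and recurrence are Borel conditions on this pair.

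\textit{Step 1: for a fixed dither, almost every solution is recurrent.} Within distance $d$ of the bodies, $u=\xi(t)$. By Proposition~\ref{prop:coll}(ii), almost every solution exists forever. Consider such a solution that is not recurrent. By the choice of $h$, it eventually avoids $\mathcal Q(t)$.

By Proposition~\ref{prop:far}(i), $|q|<2R$ at arbitrarily late times. If also $|q|>2R$ at arbitrarily late times, there would be arbitrarily late times with $|q|>2R$ and $q\cdot p>0$. Proposition~\ref{prop:far}(ii) would then force returns to $\mathcal Q(t)$. Hence $|q|\leq2R$ eventually.

Suppose now that $|q(t)|\geq R$ at a late time $t$. Choose the sign for which $\pm q(t)\cdot p(t)\geq0$, so that the segment $q(t)\pm sp(t)$, $0\leq s\leq1$, lies in $\{|q|\geq R\}$. For $|q|\geq R/2$ we have $|\ddot q|\leq2\usat+1\leq R/2$. Thus $q(t\pm s)$ stays within $R/4$ of $q(t)\pm sp(t)$, and
\[
|p(t)|\leq|q(t)\pm p(t)|\leq2R+R/4 .
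\]
This puts the state in $\mathcal Q(t)$, which is impossible. Therefore $|q|<R$ and $V>2\lambda$ from some time $lh$ onward.

Let $\mathcal Z_l$ be the set of states at time $lh$ whose solutions exist forever, satisfy these two inequalities, and are not recurrent. Along them $u=\xi(t)$, so the flow preserves volume. It also maps $\mathcal Z_l$ into $\T_R(kh)$ for $k\geq l$. For each $n$, Fatou's lemma gives
\[
\vol\mathcal Z_l\leq\liminf_{k\to\infty}\vol\{x(lh)\in\mathcal Z_l:\ x(kh)\notin\D_n(kh)\}\leq\sup_t\vol\big(\T_R(t)\setminus\D_n(t)\big).
\]
By Proposition~\ref{prop:trapped}, every $\mathcal Z_l$ is null, and so are their preimages at the initial time.

\textit{Step 2: capture has positive probability.} Given a scenario and a state in $\D(0)$, we build an admissible path from four arcs.
\begin{itemize}
\item[(a)] If $|q|\geq R_0$, apply $u_f$ until $R_0-1<|q|<R_0$. This is possible by Proposition~\ref{prop:far}(i).
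\item[(b)] Use Theorem~\ref{thm:ctrl} to head for a state with $|q|>R_0+1$. Stop before $|q|$ reaches $R_0+1$, at an instant with $|q|>R_0$ and $q\cdot p>0$.
\item[(c)] Apply $u_f$ until $|q|=R_0$. By Proposition~\ref{prop:far}(ii), the state is then in $\D_{n_0}$.
\item[(d)] The target state always lies in $\D_{n_0}$. By Theorem~\ref{thm:ctrl} and Eq.~\eqref{eq:R}, reach it within $\{|q|\leq R\}$.
\end{itemize}
Interrupt this path at the first instant with $V\leq2\lambda$, and continue with $u_b$ until $V<\lambda$. The resulting control $\hat u(t)$ is admissible. It equals $u_b$ whenever $\alpha>0$, and $u_f$ whenever $\beta>0$. Hence the path solves the closed-loop system with $\xi$ replaced by $\hat u$. By Gronwall's inequality, every dither sufficiently close to $\hat u$ in $L^1$ also leads to $V<\lambda$. By full support, this has positive probability.

\textit{Step 3: proof of (iii).} For a fixed dither, reaching $\{V<\lambda\}$ is an open condition on the scenario and the initial state. By Fatou's lemma, the capture probability is lower semicontinuous in this pair. The pairs with initial state in $\D_n(0)$ form a compact set, so Step 2 gives a lower bound $\pi_n>0$ on it.

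Fix $t_0$ and $x_0$. Let $\mathcal C$ be the event of capture, and let $\mathcal F_k$ be generated by the dither on $[0,kh]$. The dither after $kh$ is an independent copy of $\xi$, and a shifted scenario is a scenario. Consequently,
\[
\mathbb P(\mathcal C\mid\mathcal F_k)\geq\pi_n\qquad\text{on the event }\{x(kh)\in\D_n(kh)\}.
\]
By L\'evy's zero--one law \cite{durrett}, the left-hand side converges almost surely to the indicator of $\mathcal C$. Hence the probability that the solution is recurrent and not captured is zero. With Step 1 and Fubini's theorem, we conclude that
\begin{equation}
\label{eq:ae}
\text{for each $t_0$, almost surely, the uncaptured initial states form a null set.}
\end{equation}
Almost surely, this holds for all integers $t_0$ at once. For any other $t_0$, follow the flow to the next integer and use Proposition~\ref{prop:coll}(ii).

\textit{Step 4: proof of (ii).} Fix $t_0$ and $x_0$. For $k\geq0$, put $\delta=2^{-k}h$, and let $s>t_0$ be a multiple of $\delta$. Let $g\in\R^6$ collect the coefficients of the two pulses of level $k$ supported in $[s,s+2\delta]$. Denote by $\mathcal E_{s,k}$ the event that the solution exists up to time $s+2\delta$ and that $\partial x(s+2\delta)/\partial g$ is invertible.

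Condition on all coefficients other than $g$. They determine the dither after $s+2\delta$, and hence the set of states at that time which are never captured. By Eq.~\eqref{eq:ae}, this set is almost surely null. Its preimage under $g\mapsto x(s+2\delta)$ meets the regular points of this map in a null set. Since $g$ has a density, $\mathbb P(\mathcal E_{s,k}\setminus\mathcal C)=0$.

It remains to show that these countably many events cover the complement of $\mathcal C$. An uncaptured solution has $V>\lambda$ throughout its interval of existence. By Propositions~\ref{prop:coll}(i) and \ref{prop:far}(i), it cannot have $|q|\geq2R$ throughout that interval. Thus $1-\alpha-\beta>0$ at some time $s>t_0$ with $s/h$ a dyadic rational. For large $k$, a variation $2^{k^2}(\eta_1,\eta_2)$ of $g$ produces a variation $y$ of $q$ with $y(s)=\dot y(s)=0$ and
\[
\ddot y=A_1(t)y+A_2(t)\dot y+B(t)\Big[\psi\big(\tfrac{t-s}{\delta}\big)\eta_1+\psi\big(\tfrac{t-s}{\delta}-1\big)\eta_2\Big].
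\]
Here $A_1$, $A_2$, and $B=(1-\alpha-\beta)\usat D\sigma(G)$ are continuous near $s$ and independent of $k$, and $B(s)$ is invertible. As $k\to\infty$,
\[
\Big(\frac{y(s+2\delta)}{\delta^2},\ \frac{\dot y(s+2\delta)}{\delta}\Big)\longrightarrow
\Big(\int_0^1\psi\Big)\Big(B(s)\frac{3\eta_1+\eta_2}{2},\ B(s)(\eta_1+\eta_2)\Big).
\]
The limit is an invertible linear map of $(\eta_1,\eta_2)$. Hence $\mathcal E_{s,k}$ occurs for large $k$, and $\mathbb P(\mathcal C)=1$. By (i), a captured solution never collides.

\textit{Step 5: proof of (iv).} After shifting the scenario by a multiple of $h$, we may assume that $t_0\in[0,h]$. The triples formed by a scenario, such a $t_0$, and $x_0\in\D_n(t_0)$ make up a compact set. On it, the probability of reaching $\{V<\lambda\}$ before $t_0+T$ is lower semicontinuous, and by (ii) it increases to one as $T\to\infty$. Dini's theorem gives uniform convergence.
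\end{proof}

\subsection{Sharpness}
\label{subsec:sharp}

We finally show that the threshold cannot be lowered in general, and that exceptional states are unavoidable for a deterministic law.

\begin{proposition}
\label{prop:sharp}
Assume (H1) and (H2).
\begin{itemize}
\item[(i)] If $a$ is almost periodic with mean $a_\infty$, then $\Delta=|a_\infty|$. If moreover $\usat<\Delta$, there is a nonempty open set of initial states from which $|r(t)|\to\infty$ under every admissible control.
\item[(ii)] No feedback, bounded or not, makes the target uniformly stable while every state of $\D(0)$ converges to it without collision.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Each $a_L$ has mean $a_\infty$, and $a_L\to a_\infty$ uniformly as $L\to\infty$. Hence $\Delta=|a_\infty|$. Put $e=-a_\infty/\Delta$ and $\eta=(\Delta-\usat)/2$. Take $N$ so large that the half-space $e\cdot r\geq N$ contains no body and the direct attraction in Eq.~\eqref{eq:hfem} is at most $\eta$ there. While the solution is in this half-space,
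\[
e\cdot\dot r(t)\geq e\cdot\dot r(0)+\int_0^t(-e\cdot a-\usat-\eta)\,ds .
\]
The integrand has mean $\eta>0$, so the integral is bounded below by some $-N'$. If $e\cdot r(0)>N$ and $e\cdot\dot r(0)>N'+1$, then $e\cdot\dot r\geq1$ forever.

(ii) This is a topological obstruction of a well-known kind \cite{bhat}. Suppose that such a feedback exists, and consider the sphere of initial states $|r|=d$, $\dot r=0$. By convergence, uniform stability, and compactness, there is a time $T$ at which all these solutions satisfy $|r-r^*|<d$. As none of them meets the body at the origin, $r(t)/|r(t)|$ defines a homotopy of maps between $2$-spheres. The map has degree one at $t=0$. At $t=T$ it is not surjective, because $|r^*|\geq4d$, and so it has degree zero. This is a contradiction.
\end{proof}

\section{Conclusions}
\label{sec:conc}

In a point-mass HFEM with bounded and separated ephemerides, saturation does not restrict the states from which a target satisfying (H2) can be recovered, provided that the thrust exceeds the mean drift. For Newtonian ephemerides, any positive thrust is enough. An explicit law achieves recovery with probability one and retains the exponential convergence of backstepping near the target. The finite volume of the trapped set takes over the role that the Jacobi integral plays in earlier controllability results.

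Several questions remain open. The exponent in Theorem~\ref{thm:ctrl} was not optimized, and Theorem~\ref{thm:main}(iv) gives no rate. It would also be useful to characterize the recoverable states when the bodies have positive radii, and to account for sampled and noisy measurements.

\appendix

\section{Energy Growth and Collisions}
\label{ap:coll}

This appendix proves Proposition~\ref{prop:coll}. Part (i) uses a virial identity. Part (ii) adapts the volume argument for the improbability of collisions \cite{saari,fleischer}.

Write $y_j=q-q_j$ and $U_j=\mu_j/|y_j|$, so that $F=\sum_j\nabla U_j$. Along a solution, for almost every $t$,
\[
\dot E=(p-v_0)\cdot\Big(w-\frac{dv_0}{dt}\Big)+\sum_j(\dot q_j-v_0)\cdot\nabla U_j .
\]
The sum is bounded, since $v_0=\dot q_j$ for $|y_j|\leq d$. Within distance $d$ of a body, $dv_0/dt$ is bounded and $|p-v_0|\leq1+2E+2U$. Elsewhere $U\leq C$, $|p|^2\leq C\jb{E}$, and $|dv_0/dt|\leq C\jb{p}$. In both cases, for a constant $C_1$,
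\[
|\dot E|\leq C\jb{E}+C_1U .
\]

Let $I=\sum_j\phi(y_j)\,y_j\cdot(p-v_0)$. As $|y_j|^2U$ is bounded for $|y_j|\leq2d$, we have $|I|\leq C\jb{E}^{1/2}$. For $|y_j|\leq d$,
\[
\dot I=|\dot y_j|^2-U_j+O(1)=2E+U+O(1),
\]
while $U+|\dot I|\leq C\jb{E}$ at distance more than $d$ from the bodies. Therefore
\begin{equation}
\label{eq:virial}
\dot I\geq U-C\jb{E}.
\end{equation}
For $C_2$ large, $\Lambda:=\jb{E}-C_1I+C_2$ satisfies $\frac12\jb{E}\leq\Lambda\leq C\jb{E}$ and $\dot\Lambda\leq C\Lambda$. This proves the bound on $\jb{E}$.

On a bounded time interval, Eq.~\eqref{eq:virial} now shows that $U$ is integrable, and hence so is $|p|^2$. Thus $q$ has a limit at a finite maximal time $t_*$. If this limit is not the position of a body, then $\dot p$ is bounded near $t_*$ and the solution continues. This proves (i).

For (ii), fix $j$, a rational $s>t_0$, and an integer $N$. Let $\mathcal Z$ be the set of states at time $s$ whose solutions hit body $j$ at some $t_*\in(s,s+1]$, and satisfy $|y_j|<d$ and $|E|\leq N$ until then. By (i), it suffices to show that these countably many sets are null. Constants may now depend on $N$.

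Along such solutions $|\dot y_j|^2\leq C/|y_j|$, so $|y_j(t)|\leq C(t_*-t)^{2/3}$. At a fixed position, the velocities with $|E|\leq N$ have measure at most $C|y_j|^{-1/2}$. Hence
\[
\vol\{|y_j|\leq\eta,\ |E|\leq N\}\leq C\eta^{5/2},\qquad\eta\leq d.
\]
For a large integer $m$, split $\mathcal Z$ into $m$ pieces according to the interval $(s+k/m,\,s+(k+1)/m]$ that contains $t_*$. At time $s+k/m$, the corresponding piece has moved into the set above with $\eta=Cm^{-2/3}$, under a flow whose Jacobian is at least one. Thus $\vol\mathcal Z\leq Cm\cdot m^{-5/3}$, which tends to zero. \qed

\section{Volume of the Trapped Set}
\label{ap:trapped}

This appendix proves Proposition~\ref{prop:trapped}. Take $t=0$ and consider states with $|q|\leq\varrho$ and $\nu\leq|p|\leq2\nu$, where $\nu\geq C_0\varrho^{12}$ and $C_0$ is large. Put
\[
\tau=4\varrho/\nu\leq1,\qquad\gamma=\nu^{-7/4},\qquad\ell(s)=q+sp .
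\]
Let $b_j=\min_{0\leq s\leq\tau}|\ell(s)-q_j(s)|$ be the distance by which straight motion misses body $j$, and let it be attained at $s_j$. Call the state \textit{clear} if
\[
b_j\geq\gamma\ \text{ for all }j,\qquad b_ib_j\geq\gamma\ \text{ for all }i\neq j.
\]
The second condition prevents a weak deflection by one body from causing a close encounter with another.

\textit{Clear states are not trapped.} The component of $\ell-q_j$ along $p$ increases at a rate of at least $\nu-M\geq\nu/2$. Hence
\[
|\ell(s)-q_j(s)|\geq\max\big\{b_j,\ \tfrac\nu2|s-s_j|-b_j\big\}\geq\tfrac16D_j(s),\qquad D_j(s):=b_j+\nu|s-s_j| .
\]
For any control with $|w|\leq W$, let $e(s)=|q(s)-\ell(s)|$. As long as $e\leq D_j/12$ for all $j$, the solution stays at distance at least $D_j/12$ from body $j$, and
\[
e(s)\leq\tfrac12W\tau^2+144\sum_i\mu_iJ_i(s),\qquad J_i(s):=\int_0^s\frac{s-s'}{D_i(s')^2}\,ds' .
\]
Fix $j$. We use $\int_\R D_i^{-2}=2/(\nu b_i)$ and $\nu^{-2}=\nu^{-1/4}\gamma$. For a clear state and $i\neq j$,
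\[
\tfrac12W\tau^2\leq8W\varrho^2\nu^{-1/4}b_j,\qquad J_i\leq\frac{8\varrho}{\nu^2b_i}\leq8\varrho\,\nu^{-1/4}b_j .
\]
For $i=j$, the inequality $s-s'\leq|s-s_j|+D_j(s')/\nu$ gives
\[
J_j(s)\leq\frac{2|s-s_j|}{\nu b_j}+\frac{2}{\nu^2}\log\Big(1+\frac{4\varrho}{\gamma}\Big)\leq C\nu^{-1/4}(\log\nu)\,D_j(s).
\]
Since $\varrho\leq\nu^{1/12}$, we obtain $e\leq C\nu^{-1/12}D_j\leq D_j/24$ for $C_0$ large. By continuity, this bound holds on all of $[0,\tau]$. Now $b_j\leq2\varrho$, so $D_j(\tau)\leq6\varrho$, while $|\ell(\tau)|\geq3\varrho$. Therefore $|q(\tau)|>\varrho$.

\textit{Few states are not clear.} For fixed $p$, the positions with $b_i\leq b$ form the $b$-neighborhood of the curve $s\mapsto q_i(s)-sp$, whose length is at most $12\varrho$. For $b\leq2$, they have measure at most $C\varrho b^2$. Hence the states with some $b_i<\gamma$ have volume at most $C\varrho\nu^3\gamma^2$.

Any other state that is not clear has $\gamma\leq b_i\leq b_j$ and $b_ib_j<\gamma$ for some $i\neq j$. Then $b\leq b_i<2b$ for one of the $O(\log\nu)$ numbers $b=2^k\gamma\leq\sqrt\gamma$, $k\geq0$. We have $b_i\leq b_j<\gamma/b$ and $\tau\leq4\nu^{-11/12}\leq4\sqrt\gamma\leq4\gamma/b$. It follows that
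\[
\big|(s_j-s_i)p-(q_j(0)-q_i(0))\big|\leq b_i+b_j+2M\tau\leq C\gamma/b .
\]
The fixed vector $q_j(0)-q_i(0)$, of length at least $4d$, is thus within $C\gamma/b$ of the line spanned by $p$. This confines $p$ to a part of a double cone of measure at most $C\nu^3\gamma^2/b^2$. For each such $p$, the position lies in a set of measure at most $C\varrho b^2$. Each value of $b$ therefore contributes at most $C\varrho\nu^3\gamma^2$, and
\[
\vol\big(\T_\varrho(0)\cap\{\nu\leq|p|\leq2\nu\}\big)\leq C\varrho\,\nu^{-1/2}\log\nu\leq C\nu^{-1/3}.
\]
Summing over $\nu,2\nu,4\nu,\dots$ gives Eq.~\eqref{eq:tail}.

The states with $|q|\leq\varrho$ and $|p|\leq C_0\varrho^{12}$ have volume $C\varrho^{39}$, which gives the bound on $\vol\T_\varrho(t)$. Finally, for $n\geq\varrho$, a state of $\T_\varrho(t)\setminus\D_n(t)$ either has $|p|>n$, or has $|p|\leq n$ and lies within $n^{-2}$ of a body. For large $n$, these states have volume at most $Cn^{-1/3}+Cn^{-3}$. \qed

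\section{Properties of the Dither}
\label{ap:dither}

Consider an interval $[0,T]$ with $T$ a multiple of $h$. It carries $2^kT/h$ pulses of level $k$, which do not overlap. By the Borel--Cantelli lemma, almost surely their coefficients satisfy $|g_{k,i}|\leq k$ for all large $k$. The series in Eq.~\eqref{eq:dither} then converges uniformly with all its derivatives, so $\xi$ is smooth.

Finite combinations of pulses are dense in $L^2(0,T)$. Indeed, a function orthogonal to all pulses has zero $\psi$-weighted average on every dyadic subinterval of each $[lh,(l+1)h]$, so it vanishes at its Lebesgue points. Moreover, $\sigma$ is a Lipschitz diffeomorphism of $\R^3$ onto the open unit ball. Every admissible control is therefore an $L^1$ limit of controls $\usat\sigma(f)$, with $f$ a finite combination of pulses.

Fix such an $f$ and $\eta>0$. Choose $k_0$, at least as large as every level present in $f$, so that the part of $G$ with levels above $k_0$ has $L^1$ norm less than $\eta$ with positive probability. The remaining part is independent of it and has finitely many Gaussian coefficients, so it is within $\eta$ of $f$ with positive probability. Thus $\|G-f\|_{L^1}<2\eta$ with positive probability, which proves full support. \qed

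\end{document}
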